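# Instance-Optimal Multistart with One Local Run per Optimum of a Nonconvex Stochastic Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multistart algorithm MANSO of Jaiswal and Larson starts finitely many local runs and comes near every local minimum of a noisy objective with high probability. It needs a known separation between stationary points and a local solver whose runs from different basins never meet. We give a start rule that needs neither. For any Hölder objective with finitely many local minima, it starts finitely many runs in expectation, and almost surely its surviving runs converge to the local minima, one run to each. Under a known smoothness bound of order $\beta>2$, a second algorithm starts exactly one run per interior local minimum and certifies, with probability $1-\delta$, that none is missing. For small $\delta$, its expected number of evaluations is optimal up to a constant factor for each individual objective. We also determine the exact asymptotic cost of certifying the number of minima.

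## 1 Introduction

We study how to find every local minimum of
$$\operatorname*{minimize}_{x\in\mathcal D}\ f(x):=\mathbb E_\xi[F(x,\xi)],\tag{SO}$$
where $\mathcal D\subset\mathbb R^d$ is compact and only realizations of $F$ can be observed. The task arises when the minima represent competing physical states or alternative designs. A multistart method samples $\mathcal D$ and launches local runs from selected points. Ideally it launches one run per minimum and knows when its list is complete.

Jaiswal and Larson [12] introduced MANSO for this problem. Their main theorems state that it almost surely starts finitely many runs, and that with high probability it comes within $\omega$ of every local minimum. The objective must be $C^2$, with no stationary point near the boundary. The input $\omega$ must be less than half the distance between stationary points. Runs from different domains of attraction must stay $\omega$ apart with probability one. The theorems bound neither the number of runs nor the number of evaluations.

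By changing the start rule, we obtain the following improvements.

1. For every Hölder objective with a finite set $X^*$ of local minima, the expected number of runs is finite. Almost surely, exactly $|X^*|$ runs survive, and they converge to distinct local minima (Theorems 1 and 2). Degenerate and boundary minima are allowed.
2. Suppose a smoothness bound of order $\beta>2$ is known and $f$ has $K$ interior local minima. With probability $1-\delta$, exactly $K$ runs are started, and each converges to its own minimum at the optimal rate. The list is certified after
$$O\big(H\,[\log((K+1)/\delta)+\log\log H]\big)$$
evaluations in expectation (Theorem 3). Here $H=H(f)$ is an explicit sum of packing numbers and is finite for generic $f$.
3. Every reliable method needs $\Omega(H(f)\log(1/\delta))$ evaluations on each $f$ that satisfies the smoothness bound with a margin, even if it only counts the minima (Theorem 4). We find the exact constant for counting as $\delta\to0$ (Theorem 5) and show that the term $\log(K+1)$ cannot be dropped (Theorem 6).

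**Related Work.** MANSO extends multi-level single linkage [16], which assumes exact function values. Safey El Din, Scholten and Trélat [17] enclose all local minimizers of a Morse function in small balls. Their guarantee uses an oracle of prescribed accuracy and a known lower bound on the Hessians at the minimizers. We need no such lower bound.

Our first start rule adapts persistence-based clustering [3]. Related ideas give consistent estimates of density modes [11, 13]. Donoho [6] showed that, without prior smoothness bounds, the number of modes admits only lower confidence bounds. This is why our stopping rule assumes such a bound.

Instance-dependent bounds are known for certifying one approximate *global* optimum of a Lipschitz function, with exact values [1] and with noise [5, 20]. We borrow from these works the use of packing numbers and local perturbations. In our problem, minima of every height and of arbitrarily small depth must be found. The cost is then governed by the places where a minimum can appear or disappear, much as condition numbers govern subdivision methods [4].

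Several other tools are adapted from earlier work: unequal confidence levels in noisy counting [10], Chernoff's experimental design [2, 9], the split likelihood ratio test [19], and the hardness of noisy parity [8]. Our local runs are higher-order Kiefer–Wolfowitz iterations [7, 15] in suitable coordinates.

Section 2 fixes notation, Section 3 lists the assumptions, and Section 4 states the algorithms. Sections 5 and 6 analyze them. Section 7 gives an example, and Section 8 concludes.

## 2 Notations and Definitions

Let $X^*$ be the set of local minima of $f$ relative to $\mathcal D$. We write $\mathcal B(x;r)$ for an open Euclidean ball and put $h_j=2^{-j}$. A *cell of level $j$* is a nonempty intersection of $\mathcal D$ with a closed dyadic cube of side $h_j$. When $\mathcal D=[0,1]^d$, only cubes inside $\mathcal D$ are used.

Let $\hat f(x;b,p)$ be the median of $\lceil8\log(1/p)\rceil$ averages, each of $b$ fresh evaluations at $x$. The inequalities of Chebyshev and Hoeffding give
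$$P\Big(|\hat f(x;b,p)-f(x)|>2\sqrt{\operatorname{Var}[F(x,\xi)]/b}\Big)\le p.\tag{1}$$

**Definition 1** (Exact identification). A method *exactly identifies* a finite set $X$ if the runs that it never terminates correspond one-to-one to the points of $X$, and each converges to its point.

The remaining notation concerns $\mathcal D=[0,1]^d$. Fix $\beta>2$ and $L>0$, and let $\ell=\lceil\beta\rceil-1$. Set
$$|u|_\beta=\max_{|\nu|=\ell}\ \sup_{x\ne y}\frac{|\partial^\nu u(x)-\partial^\nu u(y)|}{\|x-y\|^{\beta-\ell}},\qquad\mathcal F=\{u\in C^\ell(\mathcal D):|u|_\beta\le L\}.$$
Let $K(u)$ be the number of local minima of $u$ in the interior of $\mathcal D$, and let $\lambda_u(x)$ be the smallest eigenvalue of $\nabla^2u(x)$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\beta$.

**Definition 2** (Candidate and ambiguous points). The *candidate* and *ambiguous* points of $u$ at level $j$ and tolerance $t$ form the sets
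$$\begin{aligned}\mathcal C_j(u;t)&=\{x\in\mathcal D:\ \|\nabla u(x)\|\le th_j^{\beta-1},\ \lambda_u(x)\ge-th_j^{\beta-2}\},\\ \mathcal A_j(u;t)&=\{x\in\mathcal C_j(u;t):\ \lambda_u(x)\le th_j^{\beta-2}\ \text{ or }\ x\in\partial\mathcal D\}.\end{aligned}$$
A point is *degenerate* for $u$ if it is ambiguous at tolerance $0$.

**Definition 3** (Complexity). Let $N_j$ be the largest number of points of $\mathcal A_j(f;L)$ with pairwise distances at least $h_j$. Define
$$H(f)=\sum_{j\ge0}N_j\,h_j^{-2\beta}.$$

The sets $\mathcal A_j(f;L)$ are compact and decrease to the set of degenerate points. Hence $H(f)<\infty$ exactly when $f$ has no degenerate point. In that case the interior local minima form a compact discrete set, so $K(f)<\infty$. By Sard's theorem, $H(f+p^Tx)<\infty$ for almost every $p\in\mathbb R^d$.

## 3 Assumptions

The first algorithm uses one assumption on the problem and one on the noise.

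**Assumption 1.** The set $\mathcal D$ is compact, $f$ is Hölder continuous with some unknown exponent and constant, and $X^*$ is finite.

**Assumption 2.** Evaluations are independent and unbiased. They satisfy $\operatorname{Var}[F(x,\xi)]\le\sigma^2v(x)$ for a known function $v>0$ and a possibly unknown $\sigma\in(0,\infty)$.

Assumption 1 is weaker than Assumption 1 of [12]. Bounded variance corresponds to $v\equiv1$. In [12] the variance need only be finite at each point, but the start rule analyzed there uses exact variances. With that information, one can take $v=1+\operatorname{Var}[F(\cdot,\xi)]$.

For the second algorithm, the following replaces Assumption 1.

**Assumption 3.** We have $\mathcal D=[0,1]^d$, $f\in\mathcal F$ and $v\equiv1$. The numbers $\beta>2$, $L$ and $\sigma$ are known.

The second algorithm looks for interior minima, which are all the minima under the boundary condition of [12]. Throughout, $\delta\in(0,1/8]$.

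## 4 Statement of the Algorithms

### 4.1 Unknown smoothness

In iteration $k$, each of the $n_k$ cells $Q$ of level $k$ receives an estimate $y_Q$. Order the cells by increasing $y_Q$, breaking ties by a fixed rule. Let $\epsilon_k=\epsilon/k$, where $\epsilon>0$ is arbitrary.

The *well* $\mathcal W(Q)$ is the union of the cells that can be reached from $Q$ through a chain of intersecting cells, all with estimates at most $y_Q+2\epsilon_k$. We call $Q$ a *leader* if it satisfies S1 in Table 1. Every run has a *region*, to which it is confined.

**Table 1.** Conditions for starting a run in the cell $Q$.

| | Condition |
|---|---|
| **S1** | $Q$ comes first among the cells that form $\mathcal W(Q)$. |
| **S2** | $\mathcal W(Q)$ is disjoint from the region of every active run. |

We say that iteration $k$ *refutes* an earlier iteration $l$ if $|y_{Q'}-y_Q|>\epsilon_k+\epsilon_l$ for some cells $Q'\subseteq Q$ of levels $k$ and $l$.

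**Algorithm 1.** Input: $\epsilon$, $\delta$, and any local method $M$. For $k=1,2,\dots$:

1. Choose a point $a_Q$ in each cell of level $k$. Set $y_Q=\hat f\big(a_Q;\lceil2^kv(a_Q)\rceil,\ \delta2^{-k-1}n_k^{-2}\big)$.
2. Terminate every run whose current region comes from an iteration refuted by $k$.
3. If the region of an active run contains the well of a leader, replace the region by one such well.
4. For every $Q$ satisfying S1 and S2, start a run at $a_Q$ with region $\mathcal W(Q)$.
5. Advance each active run by a step of $M$, and replace the result by a nearest point of its region.

### 4.2 Known smoothness

Consider a box in $\mathcal D$ with side lengths in $[h,7h]$. Let $P$ be the polynomial of degree at most $\ell$ in each variable that interpolates data $y$ on the equispaced grid of $(\ell+1)^d$ points of the box. Interpolation reproduces the Taylor polynomial of $f$ of degree $\ell$. Subtracting that polynomial and rescaling gives, on the box,
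$$\|\nabla^i(P-f)\|\le Ch^{-i}\big(Lh^\beta+\max_{\rm grid}|y-f|\big),\qquad i=1,2.\tag{2}$$

For a cell $Q$ of level $j$, let $Q^+$ be the box of points of $\mathcal D$ within sup-distance $3h_j$ of $Q$. A *fit of strength $s\ge1$* is the interpolant on $Q^+$ of fresh estimates
$$\hat f\big(x;\lceil4\sigma^2L^{-2}h_j^{-2\beta}\rceil,\ e^{-s}(\ell+1)^{-d}\big).$$
It costs at most $C\kappa sh_j^{-2\beta}$ evaluations, where $\kappa=1+\sigma^2/L^2$. By (1) and (2), there is a computable constant $C_1=C_1(d,\beta)$ such that, with $\Lambda=C_1L$ and with probability at least $1-e^{-s}$,
$$\|\nabla^i(P-f)\|\le\Lambda h_j^{\beta-i}\quad\text{on }Q^+,\qquad i=1,2.\tag{3}$$
A fit satisfying (3) is *accurate*. For such a fit, Weyl's inequality gives
$$Q^+\cap\mathcal C_j(f;\Lambda)\subseteq\mathcal C_j(P;2\Lambda),\qquad Q^+\cap\mathcal A_j(P;2\Lambda)\subseteq\mathcal A_j(f;3\Lambda).\tag{4}$$

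**Table 2.** The verdict of a fit $P$ on $Q$, where $\mathcal S=Q^+\cap\mathcal C_j(P;2\Lambda)$.

| Verdict | Condition |
|---|---|
| **Discard** | $\mathcal S$ does not meet $Q$. |
| **Split** | $\mathcal S$ meets both $Q$ and $\mathcal A_j(P;2\Lambda)$. |
| **Accept** | $\mathcal S$ meets $Q$ but not $\mathcal A_j(P;2\Lambda)$. |

The *enclosures* of an accepting fit are the connected components of $\mathcal S$ that meet $Q$. Lemma 2 will show that $\nabla P$ maps each enclosure $\mathcal E$ bijectively onto the ball $\mathcal G=\{w:\|w\|\le2\Lambda h_j^{\beta-1}\}$. We write $\Psi:\mathcal G\to\mathcal E$ for the inverse and call $\Psi(0)$ the *center* of $\mathcal E$.

**Procedure Sweep$(s)$.** Initially, only the cell $\mathcal D$ is active. Perform steps 1–3 for $j=0,1,\dots$ while there are active cells of level $j$.

1. Let $q_j$ be the number of these cells, and let $s_j=s+2\log(j+1)$.
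2. On each of them, make fits of strengths $s_j,2s_j,4s_j,\dots$. Stop after the first fit that does not accept or that has strength at least $s_j+\log q_j$.
3. Act on the last verdict: discard the cell, activate its $2^d$ children, or append the enclosures of the last fit to a list.

At the end, return the enclosures whose center lies in no earlier enclosure of the list.

**Algorithm 2.** Input: $\beta$, $L$, $\sigma$, $\delta$.

1. Run Sweep$(s)$ with $s=\log(2^{d+2\beta+4}/\delta)$. Let $K_1$ be the number of enclosures returned.
2. Run Sweep$(s+\log(2K_1+1))$. Announce the number of enclosures returned.
3. Start one run in each of these enclosures. Its iterates are $x_n=\Psi(w_n)$, where
$$w_1=0,\qquad w_{n+1}=\Pi_{\mathcal G}\Big(w_n-\frac{2}{n+1}\,g_n\Big).\tag{5}$$

In (5), $\Pi_{\mathcal G}$ is the Euclidean projection. To form $g_n$, take a cube in $\mathcal D$ of side $n^{-1/(2\beta)}$ containing $x_n$. Interpolate one fresh evaluation at each of its $(\ell+1)^d$ grid points, and take the gradient at $x_n$.

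The first sweep only estimates the order of magnitude of $K(f)$. This allows the second sweep to use a union bound over the minima instead of over all cells.

## 5 Asymptotic Analysis of Algorithm 1

In this section and the next, theorems are proved in place and lemmas are proved in Appendix A.

Call iteration $k$ *good* if $|y_Q-f(x)|\le\epsilon_k$ for all cells $Q$ of level $k$ and all $x\in Q$. Otherwise call it *bad*. A good iteration cannot refute another good iteration.

**Lemma 1.** Under Assumption 1, the following hold.

(a) In every iteration, distinct leaders have disjoint wells.

(b) In a good iteration, each well contains a point of $X^*$ in its interior relative to $\mathcal D$.

(c) Let $r>0$. In every sufficiently late good iteration, the leaders $Q$ correspond one-to-one to the points $x^*\in X^*$, with $x^*\in\mathcal W(Q)\subseteq\mathcal B(x^*;r)$.

Let $\operatorname{osc}_k$ be the largest oscillation of $f$ on a cell of level $k$. Let $k_0$ be the least positive integer such that
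$$\operatorname{osc}_k+2\sigma2^{-k/2}\le\epsilon/k\quad\text{for all }k\ge k_0.$$
The left side decays geometrically. Thus $k_0$ is always finite, and $k_0=1$ when $\epsilon$ is large enough.

**Theorem 1.** Under Assumptions 1 and 2, the total number $N_{\rm run}$ of runs started by Algorithm 1 satisfies
$$\mathbb E[N_{\rm run}]\le|X^*|+\delta+2\sum_{1\le k<k_0}n_k<\infty.$$

*Proof.* By (1) and a union bound,
$$P(k\text{ is bad})\le\delta2^{-k-1}/n_k\qquad(k\ge k_0).\tag{6}$$
By Lemma 1(a) and S2, the regions of active runs are always disjoint. In iteration $k$, each of them contains a cell of level $k$. Hence a bad iteration $k$ terminates at most $n_k$ runs and supplies a region to at most $n_k$ runs.

A run affected in neither way by any bad iteration is never terminated. By Lemma 1(b), its region always contains a local minimum, so there are at most $|X^*|$ such runs. Therefore $N_{\rm run}\le|X^*|+2\sum_{k\text{ bad}}n_k$. Take expectations and use (6). ∎

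We next show that no minimum is missed and that no superfluous run survives.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 exactly identifies $X^*$ almost surely, for every $\epsilon$, $\delta$ and $M$. If $k_0=1$, then with probability at least $1-\delta$ it starts exactly $|X^*|$ runs.

*Proof.* By (6) and the Borel–Cantelli lemma, almost surely only finitely many iterations are bad. If $l$ is bad, then $|y_Q-f(x)|>\epsilon_l$ for some cell $Q$ of level $l$ and some $x\in Q$. For a good $k>l$, take a cell $Q'$ of level $k$ with $x\in Q'\subseteq Q$. When $k$ is large,
$$|y_{Q'}-y_Q|\ge|y_Q-f(x)|-\epsilon_k>\epsilon_l+\epsilon_k.$$
So every sufficiently late iteration refutes $l$. Together with Theorem 1, this shows that the set of active runs is eventually fixed and that all their regions then come from good iterations.

Each such region has a local minimum in its relative interior. By Lemma 1(c), it contains the well of that minimum in all sufficiently late iterations. Thus step 3 replaces the region of every surviving run infinitely often. The successive regions of a run are nested, have diameters tending to zero, and meet the finite set $X^*$. They therefore shrink to a point of $X^*$, and the iterates converge to it. The limits are distinct because the regions are disjoint.

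If some $x^*\in X^*$ were not a limit, its well would eventually satisfy S2 and start a new run, a contradiction. Finally, if $k_0=1$, then with probability at least $1-\delta$ all iterations are good and no run is terminated. ∎

Confinement is what removes the assumptions on $M$. If the solver must run unmodified, the leaders still give a guarantee of the kind in [12], with no condition on how different runs interact.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\omega>0$. Suppose that, for each $x^*\in X^*$, a randomly started run of $M$ has positive probability of eventually staying within $\omega/3$ of $x^*$. Replace steps 2–5 by the following rule: advance all runs, and start one independent run if some leader's point $a_Q$ is farther than $2\omega/3$ from all current iterates. Then almost surely finitely many runs are started, and in all late iterations every $x^*$ is within $\omega$ of a current iterate.

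*Proof.* Generate the independent runs in advance. Almost surely, some finite initial segment contains a successful run for every $x^*$. If infinitely many runs were started, this segment would be started. Lemma 1(c) with $r=\omega/3$ would then prevent all sufficiently late starts, a contradiction. So the rule eventually stops firing, and the triangle inequality gives the second claim. ∎

## 6 Complexity Analysis of Algorithm 2

### 6.1 Upper bound

We first show that an enclosure isolates one minimum and that duplicates are detected exactly.

**Lemma 2.** Let $\mathcal E$ be an enclosure of an accepting fit $P$ of level $j$.

(a) The map $\nabla P:\mathcal E\to\mathcal G$ is a bijection. Its inverse $\Psi$ has Lipschitz constant at most $(2\Lambda h_j^{\beta-2})^{-1}$. The fit has at most $(d\ell)^d$ enclosures.

(b) If $P$ is accurate, then $\Theta(w)=w-\nabla f(\Psi(w))$ is a $\frac12$-contraction of $\mathcal G$. The enclosure contains exactly one stationary point $x^*(\mathcal E)$ of $f$, and this point is an interior local minimum.

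(c) Let $\mathcal E'$ be an enclosure of level at least $j$, and suppose both fits are accurate. Then $x^*(\mathcal E')=x^*(\mathcal E)$ if and only if the center of $\mathcal E'$ lies in $\mathcal E$.

The same contraction controls the local runs.

**Lemma 3.** Conditionally on an accurate accepting fit, the run (5) converges almost surely to $x^*(\mathcal E)$, and $\mathbb E\|x_n-x^*(\mathcal E)\|^2=O(n^{-(\beta-1)/\beta})$.

This exponent is minimax optimal even for strongly convex objectives [15]. Let $T$ be the number of evaluations made in the two sweeps.

**Theorem 3.** Let Assumptions 2 and 3 hold.

(a) The probability that the sweeps end and the returned enclosures fail to correspond one-to-one to the interior local minima is at most $\delta$.

(b) If $H(f)<\infty$, then with $\bar H=H(f)+3$,
$$\mathbb E[T]\le C\kappa\,\bar H\,\log\frac{(K(f)+1)\log\bar H}{\delta}.\tag{7}$$
With probability at least $1-\delta$, Algorithm 2 starts exactly $K(f)$ runs and exactly identifies the interior local minima, at the rate of Lemma 3.

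*Proof.* Write $K=K(f)$.

*Errors in one sweep.* Consider a sweep whose strength $s$ is at least the value in step 1. Let $B$ be the number of accepted cells whose last fit is inaccurate. Such a fit has strength at least $s_j+\log q_j$, and $q_j$ is known before level $j$ begins. Hence
$$\mathbb E[B]\le\sum_je^{-s_j}\le2e^{-s}.\tag{8}$$

For each interior local minimum, fix a nested chain of cells containing it, one at each level. Call the minimum *lost* if a cell of this chain is discarded. By (4), this requires an inaccurate fit on that cell. So each minimum is lost with probability at most
$$\sum_j\sum_{i\ge0}e^{-2^is_j}\le4e^{-s}.\tag{9}$$

Suppose that the sweep ends and $B=0$. Every minimum that is not lost lies in an accepted cell and hence, by (4), in an enclosure. By Lemma 2(b,c), the returned enclosures represent distinct minima, including all those not lost.

*Proof of (a).* If $K<\infty$, Markov's inequality shows that the first sweep loses more than half of the minima with probability at most $8e^{-s}$. If $K=\infty$, fix an infinite sequence of minima. By Fatou's lemma, all but finitely many of them are lost with probability at most $4e^{-s}$. In both cases, outside an event of probability $10e^{-s}$, the first sweep either does not end or gives $K\le2K_1$.

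Given $K\le2K_1$, apply (8) and (9) to the second sweep. The probability that it has $B>0$ or loses a minimum is at most
$$(2+4K)e^{-s}/(2K_1+1)\le6e^{-s}.$$
The total is $16e^{-s}\le\delta$.

*Cost of one level.* Now let $H(f)<\infty$. Call a cell $Q$ *occupied* if $Q^+$ contains an interior local minimum. By Lemma 2(b), an accurate fit cannot accept an unoccupied cell. The expected total strength spent on such a cell is therefore at most
$$s_j\Big(1+\sum_{i\ge1}2^ie^{-2^{i-1}s_j}\Big)\le Cs_j.$$
On an occupied cell, the total strength is at most $4(s_j+\log q_j)$. The number $o_j$ of occupied active cells is at most $\min\{q_j,8^dK\}$. If $o_j>0$, then
$$o_j\log q_j=o_j\log o_j+o_j\log(q_j/o_j)\le Cq_j\log(K+2).$$
Put $\pi_j=h_j^{-2\beta}\big(s_j+\log(K+2)\big)$. The expected cost of level $j$ is then at most $C\kappa\,\pi_j\,\mathbb E[q_j]$.

*Number of active cells.* Call $Q$ *hard* if $Q^+$ meets $\mathcal A_j(f;3\Lambda)$, and let $N_j'$ count the hard cells of level $j$. By (4), any other active cell is split with probability at most $2e^{-s}$. Hence
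$$\mathbb E[q_{j+1}]\le2^d\big(N_j'+2e^{-s}\,\mathbb E[q_j]\big).$$
We have $\pi_{j+1}\le2^{2\beta+1}\pi_j$ and $2^{d+2\beta+2}e^{-s}\le\frac12$. Multiply by $\pi_{j+1}$, sum over $j<J$, absorb the last term into the left side, and let $J\to\infty$. This gives
$$\sum_j\pi_j\,\mathbb E[q_j]\le C\Big(\pi_0+\sum_j\pi_jN_j'\Big).$$

Fix an integer $m\ge0$ with $2^{m(\beta-2)}\ge3C_1$. For $j\ge m$ we have $\mathcal A_j(f;3\Lambda)\subseteq\mathcal A_{j-m}(f;L)$. The latter set is covered by $N_{j-m}$ balls of radius $h_{j-m}$, so $N_j'\le CN_{j-m}$. For $j<m$ we have $N_j'\le C$. Also, $N_j>0$ implies $2^{2\beta j}\le H(f)$. The expected cost of the sweep is thus at most
$$C\kappa\bar H\big(s+\log(K+2)+\log\log\bar H\big).\tag{10}$$

*The two sweeps.* By Lemma 2(c), accurate fits never contribute two returned enclosures for the same minimum. Hence $K_1\le K+(d\ell)^dB$. By (8) and Jensen's inequality, $\mathbb E\log(2K_1+1)\le C\log(K+2)$. Applying (10) to both sweeps proves (7).

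In particular, both sweeps end almost surely. Outside the event bounded in (a), all accepted fits of the second sweep are accurate, and Lemma 3 completes the proof. ∎

### 6.2 Optimality

For the rest of the paper, the noise is Gaussian with variance $\sigma^2$. A *procedure* chooses evaluation points adaptively, possibly at random. It may stop after $T$ evaluations and announce an integer $\hat K$. It is *$\delta$-reliable* if
$$P_u\big(T<\infty,\ \hat K\ne K(u)\big)\le\delta\quad\text{for all }u\in\mathcal F.$$
Algorithm 2 is $\delta$-reliable, and so is any method that certifies a complete list of minima with this confidence. Define
$$T^*(f)=\inf\Big\{\mu(\mathcal D):\ \int(u-f)^2\,d\mu\ge2\sigma^2\ \text{ for all }u\in\mathcal F\text{ with }K(u)\ne K(f)\Big\},\tag{11}$$
where $\mu$ ranges over finite Borel measures on $\mathcal D$.

The next lemma shows that a small perturbation near any ambiguous point changes the number of minima.

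**Lemma 4.** There is a constant $A=A(d,\beta)$ with the following property. Suppose $|f|_\beta\le L/2$, $K(f)<\infty$ and $x\in\mathcal A_j(f;L)$. Then there is a function $u_0$ such that

- $u_0=f$ outside $\mathcal B(x;Ah_j)$, and $|u_0-f|\le CLh_j^\beta$ everywhere;
- $u_0$ is a uniform limit of functions $u\in\mathcal F$ with $K(u)\ne K(f)$.

**Theorem 4.** Let $f\in\mathcal F$ with $K(f)<\infty$. Every $\delta$-reliable procedure satisfies
$$\mathbb E_f[T]\ge T^*(f)\log\frac1{4\delta}.$$
If $|f|_\beta\le L/2$, then $T^*(f)\ge c\,\sigma^2L^{-2}H(f)$.

*Proof.* We may assume $\mathbb E_f[T]<\infty$. Let $\mu(\cdot)$ be the expected number of evaluations made in a set under $f$. Take $u\in\mathcal F$ with $K(u)\ne K(f)$. By the chain rule, the Kullback–Leibler divergence between the laws of the first $n$ steps under $f$ and under $u$ is at most
$$I=\frac1{2\sigma^2}\int(u-f)^2\,d\mu.$$
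Let $G_n=\{T\le n,\ \hat K=K(f)\}$. The Bretagnolle–Huber inequality [18, Lemma 2.6] gives $P_f(G_n^c)+P_u(G_n)\ge\frac12e^{-I}$. Letting $n\to\infty$ yields $I\ge\log(1/(4\delta))$. Thus $\mu/\log(1/(4\delta))$ is feasible in (11), which proves the first claim.

Now let $\mu$ be any feasible measure. The constraint in (11) passes to uniform limits, so Lemma 4 gives
$$\mu\big(\mathcal B(x;Ah_j)\big)\ge c\,\sigma^2L^{-2}h_j^{-2\beta}\qquad\text{for all }x\in\mathcal A_j(f;L).\tag{12}$$
For each $j\le J$, take these balls around $N_j$ points as in Definition 3. Go through the balls from smallest to largest, keeping each one that is disjoint from those already kept.

Every ball then meets a kept ball of the same or smaller radius. By a volume comparison, a kept ball of level $i$ meets at most $(4A+1)^d$ balls of each level $j\le i$. Since $\sum_{j\le i}h_j^{-2\beta}\le2h_i^{-2\beta}$, disjointness and (12) give
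$$\sum_{j\le J}N_jh_j^{-2\beta}\le2(4A+1)^d\sum_{\text{kept balls}}h_i^{-2\beta}\le C\sigma^{-2}L^2\mu(\mathcal D).$$
Let $J\to\infty$. ∎

Suppose that $\sigma\ge L$, $|f|_\beta\le L/2$ and $0<H(f)<\infty$. Theorems 3 and 4 then agree up to a factor depending only on $d$ and $\beta$, as soon as $1/\delta\ge(K(f)+1)\log\bar H$. This holds even against procedures designed for the particular $f$. For certifying the count as $\delta\to0$, the remaining factor can be removed.

**Theorem 5.** There is a family of $\delta$-reliable procedures such that, for every $f\in\mathcal F$ with $H(f)<\infty$,
$$\lim_{\delta\to0}\frac{\mathbb E_f[T]}{\log(1/\delta)}=T^*(f).$$

*Proof.* Let $t=\log(2/\delta)$ be large. Let $Z$ be the finest lattice $h_j\mathbb Z^d\cap\mathcal D$ with at most $t^{1/4}$ points. The procedure has three stages.

1. *Pilot.* Run the two sweeps with error probability $e^{-\sqrt t}$ to obtain a count $K_0$. Average $\lceil\sqrt t\rceil$ evaluations at each $z\in Z$ to obtain $f_0(z)$. Let $\mathcal U=\{u\in\mathcal F:K(u)\ne K_0\}$.
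2. *Test.* Choose a measure $\hat\mu$ on $Z$ such that $\int(u-f_0)^2d\hat\mu\ge2\sigma^2$ for all $u\in\mathcal U$, with mass within $1/t$ of the infimum. If there is none, or if its mass exceeds $\log t$, go to stage 3. Otherwise make $n(z)=\lceil(1+1/\log t)\,t\,\hat\mu(z)\rceil$ fresh evaluations at each $z$. Announce $K_0$ if their likelihood ratio for $f_0$ against $u$ is at least $e^t$ for every $u\in\mathcal U$.
3. *Fallback.* If nothing has been announced, run the two sweeps with error probability $\delta/2$ and announce their count.

If the true objective lies in $\mathcal U$, the likelihood ratio against it has conditional mean one. So stage 2 errs with probability at most $e^{-t}=\delta/2$, and the procedure is $\delta$-reliable.

Fix $f$ with $H(f)<\infty$. Theorems 3 and 4 imply $T^*(f)<\infty$. Call the pilot successful if $K_0=K(f)$ and $\max_Z|f_0-f|\le t^{-1/16}$. By Theorem 3 and Chebyshev's inequality, it fails with probability $O(t^{-1/8})$.

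We claim that a successful pilot gives $\hat\mu(Z)\le T^*(f)+o(1)$. Let $\mu$ be feasible in (11), and let $\eta>0$. Fix a dyadic lattice $Z_0$ with at least $\ell+1$ points per axis. Move the mass of $\mu$ to nearest points of $Z$, multiply it by $(1+\eta)^2$, and add mass $\eta$ at each point of $Z_0$. Call the result $\mu'$. For $u\in\mathcal U$ there are two cases.

- If $\max_{Z_0}|u-f|\ge2\sigma/\sqrt\eta$, then $\|u-f\|_{L^2(\mu')}\ge2\sigma$.
- Otherwise, since $|u-f|_\beta\le2L$, the Taylor polynomial of $u-f$ is bounded on $Z_0$ and so has bounded coefficients. Thus $u-f$ has a Lipschitz constant independent of $u$, and $\|u-f\|_{L^2(\mu')}\ge(1+\eta)\sqrt2\,\sigma-o(1)$ uniformly in $u$.

Replacing $f$ by $f_0$ changes these norms by $o(1)$. Hence $\mu'$ is feasible in stage 2 for large $t$. Its mass is $(1+\eta)^2\mu(\mathcal D)+\eta|Z_0|$, which proves the claim.

Next put $\|w\|_*^2=\sum_zn(z)w(z)^2/(2\sigma^2)$, and let $\bar Y$ be the vector of sample means in stage 2. The log-likelihood ratio is
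$$\|\bar Y-u\|_*^2-\|\bar Y-f_0\|_*^2\ \ge\ \|f_0-u\|_*\big(\|f_0-u\|_*-2\|\bar Y-f_0\|_*\big).$$
For every $u\in\mathcal U$ we have $\|f_0-u\|_*^2\ge t+t/\log t$. After a successful pilot, $\|f-f_0\|_*^2=O(t^{7/8})$, and $\|\bar Y-f\|_*^2$ has conditional mean at most $|Z|/2$. So all the log-likelihood ratios are at least $t+t/\log t-O_P(t^{15/16})$. Stage 3 is therefore reached with probability $o(1)$.

The pilot costs $o(t)$ in expectation. Stage 2 costs at most $(T^*(f)+o(1))t$ after a successful pilot and $O(t\log t)$ otherwise. By (7), stage 3 costs $O(t)$ in expectation when it is reached. Hence $\mathbb E_f[T]\le(T^*(f)+o(1))t$, and Theorem 4 gives the matching lower bound. ∎

For fixed $\delta$, the dependence of (7) on the number of minima is also necessary.

**Theorem 6.** For every $\delta$-reliable procedure and every sufficiently large integer $q$, there is an $f$ with $|f|_\beta\le L/2$, $K(f)\le Cq^d$ and $H(f)\le Cq^{d+2\beta}$ such that
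$$\mathbb E_f[T]\ge c\,\sigma^2L^{-2}q^{d+2\beta}\log q.$$

*Proof.* Fix a smooth $\psi$ supported in $(0,1)^d$ such that $y_1+\psi(y)$ has $m\ge1$ local minima and a nonsingular Hessian at every stationary point. A deep bump plus a small generic cut-off linear term has this property, by Sard's theorem. Divide $\mathcal D$ into $n=q^d$ cubes with lower corners $z_i$. For $\theta\in\{0,1\}^n$, set
$$f_\theta(x)=c_0Lq^{-\beta}\Big(qx_1+\sum_i\theta_i\,\psi\big(q(x-z_i)\big)\Big),$$
where $c_0=c_0(d,\beta)$ is small enough that $|f_\theta|_\beta\le L/2$. Then $K(f_\theta)=m\sum_i\theta_i$.

For $u(y)=y_1$ and for $u(y)=y_1+\psi(y)$, the quantity $\max\{\|\nabla u\|,|\lambda_u|\}$ is bounded away from zero on the unit cube, and $\|\nabla u\|=1$ on its boundary. By scaling, $\mathcal A_j(f_\theta;L)$ is empty when $h_j<c/q$. Since $N_j\le Ch_j^{-d}$, we get $H(f_\theta)\le Cq^{d+2\beta}$.

Draw $\theta$ uniformly. We may assume that the resulting mean $\bar T$ of $T$ is finite. After the known linear term is subtracted, an evaluation in cube $i$ has the form $\theta_i\Delta+\sigma\zeta$. Here $\zeta$ is standard normal, and $\Delta$ is determined by the evaluation point and satisfies $|\Delta|\le CLq^{-\beta}$.

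The likelihood factorizes over the cubes. Given the stopped history, the $\theta_i$ are therefore independent, with log-odds
$$R_i=\sum_{\text{evaluations in cube }i}\Big((\theta_i-\tfrac12)\frac{\Delta^2}{\sigma^2}+\frac{\Delta\zeta}{\sigma}\Big).$$
Let $I_i$ be the expected sum of $\Delta^2/\sigma^2$ over these evaluations. The martingale part of $R_i$ has second moment $I_i$, so $\mathbb E|R_i|\le I_i/2+\sqrt{I_i}\le I_i+\frac12$. Hence
$$\mathbb E\sum_i|R_i|\le C\sigma^{-2}L^2q^{-2\beta}\,\bar T+n/2.\tag{13}$$

The more likely parity of $\sum_i\theta_i$ has posterior probability $\frac12+\frac12\prod_i\tanh(|R_i|/2)$. The procedure determines this parity with probability at least $7/8$, so the product has mean at least $3/4$.

Suppose that the left side of (13) is at most $\frac18n\log n$. By Markov's inequality, with probability at least $\frac12$, at least half of the indices satisfy $|R_i|\le\frac12\log n$. Since $\tanh(r/2)\le1-e^{-r}$ for $r\ge0$, the product then has mean at most $\frac12+e^{-\sqrt n/2}$. This is a contradiction for large $n$. So (13) gives $\bar T\ge c\,\sigma^2L^{-2}q^{2\beta}n\log n$, and some $\theta$ attains this bound. ∎

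## 7 An Example

We illustrate the bounds on the birth of a local minimum. Let $\beta=3$, $L=12$ and $y=x-(\frac12,\dots,\frac12)$. For $0<|t|\le\frac14$, consider
$$f_t(x)=y_1^3-ty_1+\sum_{i\ge2}y_i^2.$$
This function has one interior minimum when $t>0$ and none when $t<0$.

For small $h_j$, an ambiguous point satisfies $|y_1|\le2h_j$ and $|y_i|\le6h_j^2$ for $i\ge2$. Such a point can exist only if $|t|\le24h_j^2$. Conversely, the center is ambiguous when $|t|\le12h_j^2$. Hence $H(f_t)\asymp|t|^{-3}$.

For fixed $\sigma$ and $d$, and for $\delta\le1/\log(1/|t|)$, the optimal cost is therefore $\Theta(|t|^{-3}\log(1/\delta))$, and Algorithm 2 attains it. By contrast, suppose a procedure evaluates only at independent uniform points. Its expected sampling measure is $\mathbb E[T]$ times Lebesgue measure. By (12), it needs $\Omega(|t|^{-3-d/2}\log(1/\delta))$ evaluations. Adaptive sampling thus removes the dimension from the exponent.

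## 8 Conclusion

All local minima of a noisy Hölder objective can be identified exactly and almost surely with finitely many runs, provided there are finitely many minima. With a known smoothness bound of order above two, one run per minimum suffices and the list can be certified. The cost of the certificate is governed by $H(f)$, and $T^*(f)$ is the exact asymptotic constant for certifying the count.

These results concern new start rules, not MANSO itself. We have counted evaluations and not arithmetic operations, the constants grow at least exponentially with $d$, and we report no numerical experiments. We have not shown that the iterated logarithm in (7) is necessary, although such terms are unavoidable in related sequential problems [14]. Certifying minima on the boundary is left for further work.

## References

[1] F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS, 2021.

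[2] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.* 30, 1959.

[3] F. Chazal, L. Guibas, S. Oudot, P. Skraba. Persistence-based clustering in Riemannian manifolds. *J. ACM* 60, 2013.

[4] F. Cucker, A. Ergür, J. Tonelli-Cueto. On the complexity of the Plantinga–Vegter algorithm. arXiv:2004.06879.

[5] É. de Montbrun, S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. *SIAM/ASA J. Uncertain. Quantif.*, 2024.

[6] D. Donoho. One-sided inference about functionals of a density. *Ann. Statist.* 16, 1988.

[7] V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38, 1967.

[8] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

[9] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[10] Y. Gu, X. Li, Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. COLT, 2025.

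[11] H. Henneuse. Persistence-based modes inference. arXiv:2407.15449.

[12] P. Jaiswal, J. Larson. Multistart algorithm for identifying all optima of nonconvex stochastic functions. arXiv:2108.13504.

[13] H. Jiang, S. Kpotufe. Modal-set estimation with an application to clustering. arXiv:1606.04166.

[14] K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. COLT, 2014.

[15] B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26, 1990.

[16] A. Rinnooy Kan, G. Timmer. Stochastic global optimization methods, Parts I and II. *Math. Program.* 39, 1987.

[17] M. Safey El Din, G. Scholten, E. Trélat. Probabilistic algorithm for computing all local minimizers of Morse functions on a compact domain. arXiv:2507.13071.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

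[19] L. Wasserman, A. Ramdas, S. Balakrishnan. Universal inference. *Proc. Natl. Acad. Sci. USA* 117, 2020.

[20] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## Appendix A: Proofs

**Proof of Lemma 1.** (a) Suppose that $Q$ precedes $Q'$ and their wells meet. All cells forming $\mathcal W(Q)$ have estimates at most $y_{Q'}+2\epsilon_k$. They are therefore among the cells forming $\mathcal W(Q')$, so $Q'$ is not a leader.

(b) Let $x$ minimize $f$ on $\mathcal W(Q)$. Then $f(x)\le y_Q+\epsilon_k$. Every cell containing $x$ has an estimate of at most $y_Q+2\epsilon_k$ and so belongs to the well. The cells are closed and finite in number, so the well is a neighborhood of $x$ in $\mathcal D$. Thus $x\in X^*$.

(c) Every local minimum is strict, since a nonstrict one is a limit of other local minima. After decreasing $r$, we may assume that the balls $\mathcal B(x^*;3r)$ are disjoint. We may also assume that, for some $\gamma>0$, we have $f\ge f(x^*)+\gamma$ on each shell $\{x\in\mathcal D:r\le\|x-x^*\|\le2r\}$. Let $k$ be good and so large that $4\epsilon_k<\gamma$ and all cells have diameter less than $r$.

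Let $Q$ be the first cell that meets $\mathcal B(x^*;r)$. Then $y_Q\le f(x^*)+\epsilon_k$. Hence $f\le f(x^*)+4\epsilon_k$ on $\mathcal W(Q)$, and the well misses the shell. A cell that meets $\mathcal B(x^*;r)$ and misses the shell lies inside that ball. Induction along chains gives $\mathcal W(Q)\subseteq\mathcal B(x^*;r)$, so $Q$ is a leader. Its well contains $x^*$ by (b). By (a) and (b), there are no further leaders. ∎

**Proof of Lemma 2.** Write $h=h_j$, $a=\Lambda h^{\beta-1}$ and $b=\Lambda h^{\beta-2}$. Acceptance implies that $\lambda_P>2b$ on $\mathcal S$ and that $\mathcal S\cap\partial\mathcal D=\emptyset$.

(a) We use Hadamard's path-lifting argument. Fix $x_0\in\mathcal E\cap Q$. For $w\in\mathcal G$, solve
$$x'(\tau)=\nabla^2P(x(\tau))^{-1}\big(w-\nabla P(x_0)\big),\qquad x(0)=x_0.$$
For $\tau\le1$, the gradient $\nabla P(x(\tau))=(1-\tau)\nabla P(x_0)+\tau w$ lies in $\mathcal G$.

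While the solution lies in the compact set $\mathcal S$, its speed is at most $4a/(2b)=2h$. It is thus within $2h$ of $Q$ and off $\partial\mathcal D$, so it is interior to $Q^+$. Since also $\lambda_P>2b$ there, the solution continues inside $\mathcal S$ until $\tau=1$.

Set $\Psi(w)=x(1)$. This map is continuous and satisfies $\nabla P\circ\Psi=\mathrm{id}$. By the inverse function theorem, it agrees near each point with a local inverse of $\nabla P$. Hence it is $(2b)^{-1}$-Lipschitz on the convex set $\mathcal G$, and its image is relatively open in $\mathcal S$. The image is also compact and connected and contains $x_0$, so it equals $\mathcal E$.

Each enclosure contains a zero of $\nabla P$ with nonsingular Jacobian. Bézout's theorem allows at most $(d\ell)^d$ such zeros.

(b) We have $\Theta=\nabla(P-f)\circ\Psi$. By (3) and the convexity of $Q^+$, this map has norm at most $a$ and Lipschitz constant at most $b/(2b)=\frac12$. It therefore has a unique fixed point $w^*\in\mathcal G$. Fixed points correspond to stationary points of $f$ in $\mathcal E$. Since $\lambda_f>b$ on $\mathcal E$, the point $\Psi(w^*)$ is an interior local minimum.

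(c) Let $P'$, $\Psi'$ and $\Theta'$ belong to $\mathcal E'$. For $\tau\in[0,1]$, the contraction $\tau\Theta'$ has a fixed point $w_\tau$ that is continuous in $\tau$. The path $\Gamma=\{\Psi'(w_\tau)\}$ joins the center of $\mathcal E'$ to $x^*(\mathcal E')$. Along it, $\nabla f=(1-\tau)\nabla(f-P')$ and $\lambda_f>0$. Since the level of $\mathcal E'$ is at least $j$, we get $\Gamma\subseteq\mathcal C_j(f;\Lambda)$. By (4), $\Gamma\cap Q^+\subseteq\mathcal S$.

By the proof of (a), $\mathcal E$ is compact, relatively open in $\mathcal S$, and interior to $Q^+$. So $\Gamma\cap\mathcal E$ is both open and closed in $\Gamma$. Thus either both endpoints of $\Gamma$ lie in $\mathcal E$ or neither does. Part (b) now gives the claim. ∎

**Proof of Lemma 3.** Let $e_n=\|w_n-w^*\|$, $\gamma_n=2/(n+1)$ and $\rho=(\beta-1)/\beta$. By (2) and the linearity of interpolation, $g_n$ estimates $\nabla f(x_n)$ with conditional bias at most $b_n=CLn^{-\rho/2}$. Its total conditional variance is at most $V_n=C\sigma^2n^{1/\beta}$.

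The map
$$w\mapsto w-\gamma_n\nabla f(\Psi(w))=(1-\gamma_n)w+\gamma_n\Theta(w)$$
fixes $w^*$ and has Lipschitz constant at most $1-\gamma_n/2$. Projection does not increase the distance to $w^*$. By convexity of the square,
$$\mathbb E[e_{n+1}^2\mid\text{past}]\le\big((1-\tfrac{\gamma_n}2)e_n+\gamma_nb_n\big)^2+\gamma_n^2V_n\le\frac n{n+1}\,e_n^2+C(L^2+\sigma^2)\,n^{-1-\rho}.$$
Multiplying by $n+1$ and summing gives $\mathbb E[e_n^2]=O(n^{-\rho})$.

Moreover, $e_n^2+C(L^2+\sigma^2)\sum_{i\ge n}i^{-1-\rho}$ is a nonnegative supermartingale. It converges almost surely, and the limit is zero by Fatou's lemma. Since $\Psi$ is Lipschitz, both conclusions transfer to $x_n$. ∎

**Proof of Lemma 4.** *Making $x$ degenerate.* Write $h=h_j$. Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. Put $\tau=-\lambda_f(x)$ if $\lambda_f(x)\le Lh^{\beta-2}$. Otherwise $x\in\partial\mathcal D$, and we put $\tau=0$. In both cases $|\tau|\le Lh^{\beta-2}$. Define
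$$u_0(y)=f(y)+\chi\Big(\frac{y-x}{Ah}\Big)\Big(-\nabla f(x)^T(y-x)+\frac\tau2\|y-x\|^2\Big).$$
Then $x$ is degenerate for $u_0$. Scaling gives $|u_0-f|_\beta\le CL(A^{1-\beta}+A^{2-\beta})$. Since $\beta>2$, we can fix $A$ so that $|u_0|_\beta\le3L/4$. The support and size conditions then hold.

*Smoothing.* Dilate $u_0$ slightly about the center of $\mathcal D$ and mollify it. This gives smooth functions that converge to $u_0$ in $C^2(\mathcal D)$ and have no larger seminorm. Adding a small quadratic polynomial does not change the seminorm. It lets us make the gradient at $x$ zero and prescribe any Hessian close to $\nabla^2u_0(x)$.

We next construct a smooth $u_1$, arbitrarily close to $u_0$ and with $|u_1|_\beta<L$, that has the following property.

$(*)$ Some open ball $\mathcal B$ around $x$ contains no interior local minimum of $u_1$. Yet there are vectors $p_n\to0$ such that $u_1(y)-p_n^Ty$ has an interior local minimum $z_n\to x$.

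*Boundary case.* If $x\in\partial\mathcal D$, make the Hessian at $x$ positive definite. Then $u_1$ is strictly convex near $x$, and $x$ is its only nearby stationary point. Take interior points $z_n\to x$ and $p_n=\nabla u_1(z_n)$.

*Interior case.* Make the Hessian at $x$ positive semidefinite with a one-dimensional kernel. Use orthonormal coordinates $(r,w)$ centered at $x$, with $r$ along the kernel. Add a small multiple of $r^3$, and reverse $r$ if necessary, so that $\partial_r^3u_1(x)=6\alpha>0$.

Near $x$, the function $u_1(r,\cdot)$ is strictly convex. By the implicit function theorem, it has a smooth minimizer $w(r)=O(r^2)$. (The variable $w$ is absent when $d=1$.) Hence
$$\phi(r):=u_1(r,w(r))=u_1(x)+\alpha r^3+O(r^4).$$
A nearby stationary point must satisfy $w=w(r)$ and $\phi'(r)=0$. So $x$ is the only one, and it is not a local minimum. On the other hand, for large $n$ the function $\phi(r)-r/n$ has a local minimum $r_n\to0$. Then $(r_n,w(r_n))$ is a local minimum of $u_1-r/n$. This proves $(*)$.

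*Changing the count.* Take a smooth cutoff $\chi_1$ that is compactly supported in $\mathcal B$ and equal to $1$ near $x$. Put $u_2(y)=u_1(y)-\chi_1(y)\,p_n^Ty$. For large $n$, this function belongs to $\mathcal F$ and is arbitrarily close to $u_1$. It keeps every interior local minimum of $u_1$ and has the additional minimum $z_n$. Thus $K(u_1)$ and $K(u_2)$ cannot both equal the finite number $K(f)$. ∎
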